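# Learning Unknown Regimes at No First-Order Cost in Regime-Switching MDPs: Impossibility Results and Sharp Tracking Guarantees

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a regime-switching Markov decision process, a hidden sequence with $S$ switches selects among finitely many unknown MDPs. Shi [18] states a tracking regret of $\tilde O(\sqrt T+S)$, plus policy and critic approximation terms, for a mixture of experts. We show that such a bound is impossible when a switch can be *silent*, that is, harmful but invisible under the previously best expert. For families without silent switches, we improve the bound to $O(S\log(eT/S)+\log T)$ and remove the critic term. This holds on general state spaces under uniform mixing, with no model of the regimes, no knowledge of $S$, and no minimum segment length. With bounded transition densities, the leading term is $(\bar\kappa+o(1))S\log(T/S)$, where $\bar\kappa$ is the maximum cycle mean of a matrix of cost-to-information ratios. When the experts include the optimal policies and these have an action gap, no agent has a smaller constant, even if it is given every transition kernel and the value of $S$. Adding occasional audits costs $O(\sqrt T)$ and guarantees $\tilde O(\sqrt{(S+1)T})$ on every family.

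## 1 Introduction

A scheduler or cluster manager meets the same few operating conditions many times. Load rises and falls, interference comes and goes, and equipment fails and is repaired. The controller is told neither which conditions exist nor when one gives way to another.

Shi [18] models this situation as a regime-switching MDP (RS-MDP). Theorem 5 of that paper states that a gated mixture of $M$ experts satisfies

$$\mathrm{Reg}(T)\le \tilde O\big(\sqrt{T\log M}+S\log M+S\,t_{\rm mix}\big)+T(\mathrm{Approx}_\pi+\mathrm{Approx}_V). \tag{1}$$

The appeal of (1) is that $S$ and $T$ enter additively, whereas general methods give $\sqrt{ST}$ [9, 20]. We ask when an additive bound is possible, what a switch costs, and how much of that cost comes from not knowing the regimes.

### 1.1 Why an Additive Switching Cost Is Hard to Obtain

An agent with small regret rarely leaves the best expert, so it must notice switches from what that expert shows it. If the regimes are known, this is a change-detection problem.

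If they are unknown, two further problems arise. Learning each new regime to confidence $1-1/T$ costs order $\log T$ per switch, which is at least the order of the detection cost. Reusing old estimates avoids this cost, but an estimate taken across a switch may describe a regime that does not exist. Trusting it can cause linear regret.

### 1.2 Main Contributions and Results

- **Impossibility results (Section 4).** A silent pair of regimes forces regret $c\sqrt{ST}-CS$, so (1) needs an additional hypothesis. Without silent pairs, an agent that knows the regimes still pays $(\bar\kappa-o(1))S\log(T/S)$.
- **Algorithm (Section 5).** We identify regimes by probes whose length does not depend on the target confidence. A trust counter decides how long each estimate may be used. A fixed-share test detects switches without any density model.
- **Performance guarantees (Section 6).** Theorem 3 removes $\sqrt T$ and $\mathrm{Approx}_V$ from (1) on every family without silent pairs. With bounded densities it attains the constant $\bar\kappa$, so learning the regimes is free to first order.

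The guarantees concern a fixed family as $T$ grows. They do not improve worst-case rates over all families, and their lower-order constants are very large. Our experts are fixed policies, whereas [18] also trains them. We do not treat the stability of unbounded queues.

## 2 Related Work

**Nonstationary reinforcement learning.** The black-box reduction of Wei and Luo [20] gives $\tilde O(\sqrt{ST})$ regret. Detection-and-restart methods obtain square-root rates for finite or linear MDPs when changes are sufficiently separated [2, 9]. On families without silent pairs, our cost per switch is logarithmic in $T/S$, against $\sqrt{T/S}$ for these bounds.

**Logarithmic regret under switching.** Such rates are known for bandits in which all arms change together [14, 17], and for self-tuning regulation under a dwell-time condition [16]. Our condition involves only the previously best expert, and we allow nonparametric dynamics and arbitrary spacing.

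**Control with known regimes.** Banerjee et al. [3] and Dahlin et al. [5] combine change detection with MDP control when the models are given. Hong et al. [12] study latent bandits with a known model or prior. We compete with the best agent that has full knowledge of the regimes.

**Recurring environments.** Gafni et al. [7] reuse data when tracking a recurring mean, and identify contamination of stored data as the main obstacle. In their problem, observations do not depend on decisions. In ours, a contaminated estimate can suppress the actions that would expose it. We know of no earlier result that attains the known-model constant for unknown recurring MDPs.

**Borrowed tools.** Silent pairs are a switching analogue of the "bad sets" of adaptive control [1]. Our lower bounds adapt arguments of Garivier and Moulines [8] and Lai [15]. The test combines Hoeffding's use of types [11] with fixed share [10]. The rounding is the shifted-grid scheme of Hoza and Klivans, as described in [19]. Up-and-down counters appear in noisy search [6], exploration rates that grow with the number of detections appear in [4], and cycle means are classical [13].

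## 3 Problem Formulation

### 3.1 Regime-Switching MDP

The state space $\mathcal S$ and action space $\mathcal A$ are standard Borel. A family $\mathcal F$ consists of $Z<\infty$ regimes $(P^{(z)},c^{(z)})$ with costs in $[0,1]$. The sequence $z_1,\dots,z_T$ is fixed in advance and has at most $S$ switches, where $T\ge3$ and $0\le S<T$. A *segment* is a maximal interval on which it is constant.

At time $t$ the agent chooses $a_t$, pays $c_t=c^{(z_t)}(s_t,a_t)$, and moves to $s_{t+1}\sim P^{(z_t)}(\cdot\mid s_t,a_t)$. Its observation is $o_t=(s_t,a_t,c_t,s_{t+1})$.

### 3.2 Performance Metric

As in [18], the benchmark uses at time $t$ an average-cost optimal stationary policy $\pi^{*,(z_t)}$. The tracking regret $\mathrm{Reg}(T)$ is the agent's expected total cost minus the benchmark's.

Let $R^*_{\mathcal F}(S,T)$ be the minimax regret over sequences with at most $S$ switches. The minimum is over all agents, including those that know $\mathcal F$ and $S$.

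### 3.3 Policy Class and the Price of a Switch

The agent is given $M$ stationary expert policies $\pi^{(1)},\dots,\pi^{(M)}$.

**Assumption 1 (Uniform mixing).** There are $C_{\rm mix}$ and $\rho<1$ with the following property. In each regime $z$, the chain induced by any expert or by $\pi^{*,(z)}$ is within total variation $C_{\rm mix}\rho^t$ of its stationary law after $t$ steps, from every state.

This is implied by Definition 2 of [18]. For expert $m$ in regime $z$, write:

- $q_{z,m}(s,\cdot)$ for the law of one observation started at $s$;
- $\mu_{z,m}$ for the stationary state law;
- $\nu_{z,m}=\mu_{z,m}q_{z,m}$ for the stationary observation law;
- $J_{z,m}$ for the average cost.

Let $g_z=\min_mJ_{z,m}$, and let $m_z$ be the least minimizer. Let $\mathrm{Approx}_\pi$ be the largest gap between $g_z$ and the optimal average cost of regime $z$. It is zero for finite unichain MDPs if all deterministic policies are experts.

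**Definition 1 (Silent pairs).** Regime $y$ is *hidden from* $z$ if $\nu_{y,m_z}=\nu_{z,m_z}$, and *visible from* $z$ otherwise. Put $\Delta(z,y)=J_{y,m_z}-g_y$. The pair $(z,y)$ is *silent* if $y$ is hidden from $z$ and $\Delta(z,y)>0$.

For hidden $y$ we have $\Delta(z,y)=g_z-g_y$. The rate at which expert $m_z$ reveals a switch to $y$ is

$$I(z,y)=\mathrm{KL}\big(\nu_{y,m_z}\,\big\|\,\mu_{y,m_z}q_{z,m_z}\big)\in[0,\infty].$$

If $I(z,y)=0$, then $\mu_{y,m_z}$ is also invariant in regime $z$, so $y$ is hidden. Thus $I(z,y)>0$ for visible $y$.

**Definition 2 (Price of a switch).** Set $r(z,y)=\Delta(z,y)/I(z,y)$ for visible $y$, and $r(z,y)=0$ for hidden $y$. Define

$$\kappa(x,y)=\max_{z:\ x\text{ hidden from }z}r(z,y),\qquad 
\bar\kappa=\max_{p\ge1}\ \max_{x_0,\dots,x_p=x_0}\frac1p\sum_{i=1}^p\kappa(x_{i-1},x_i).$$

The next assumption is used for the sharp constant and for the lower bounds.

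**Assumption 2 (Bounded densities).** There is $C_0$ such that $P^{(x)}(\cdot\mid s,a)\le C_0\,\mu_{y,m_z}$ for all regimes $x,y,z$ and all $s,a$.

It holds if $\mathcal S$ is finite and the experts induce irreducible chains. It also holds if all kernels have densities between two positive constants with respect to one probability measure.

The last assumption is used only for lower bounds. Let $h_z(s)=\sum_{t\ge1}(\mathbb E_sc_t-g_z)$, computed under expert $m_z$ in regime $z$.

**Assumption 3 (Optimal experts with a gap).** Each $\pi^{(m_z)}$ is deterministic, and for some $\lambda>0$,

$$\Gamma_z(s,a):=c^{(z)}(s,a)+P^{(z)}h_z(s,a)-h_z(s)-g_z\ \ge\ \lambda\,\mathbb 1\{a\ne\pi^{(m_z)}(s)\}.$$

This implies $\mathrm{Approx}_\pi=0$.

### 3.4 Instantiations

Take two states $\{0,1\}$, two actions, and cost $c(s,a)=s$. In regime $z$, action $a$ leads to state $1$ with probability $p_z(a)$. The experts are the two constant actions. Both families below satisfy Assumptions 1–3.

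- **Instantiation A.** Let $p_1=(\frac12,\frac34)$ and $p_2=(\frac12,\frac14)$. The pair $(1,2)$ is silent.
- **Instantiation B.** Let $p_1=(\frac14,\frac34)$ and $p_2=(\frac34,\frac14)$. No pair is silent, and $\bar\kappa=1/\log3$.

Throughout, $c$ and $C$ are positive constants that may change between lines. They may depend on the instance, on a tolerance $\eta\in(0,1)$, and on the partitions of Section 5. They never depend on $S$, $T$, the sequence, or the resolution $k$. Vector norms are sup norms, and $S\log(T/S)=0$ at $S=0$.

## 4 Impossibility Results

### 4.1 Impossibility I: Silent Pairs Rule Out Additive Bounds

**Theorem 1.** *Suppose Assumptions 1–3 hold and $(z,y)$ is silent. For $S\ge1$,*

$$R^*_{\mathcal F}(S,T)\ge c\sqrt{ST}-CS.$$

*Moreover, for $R\ge1$, an agent with regret at most $R$ on the constant sequence $z$ has regret at least $cT/R-C$ on some sequence with one switch.*

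In Instantiation A with $S=\lfloor\sqrt T\rfloor$, every agent therefore pays $\Omega(T^{3/4})$. Yet the chains mix in one step, the experts are optimal, and a tabular critic is exact. So (1) cannot hold in general with $\mathrm{Approx}_V$ read as the critic's approximation error. The proof in [18] assumes a calibration inequality, numbered (162) there, that is not among the theorem's hypotheses.

*Proof sketch.* An agent that rarely leaves expert $m_z$ stays with it through some long window. A switch to $y$ in that window goes unnoticed. Appendix A gives the complete proof. □

### 4.2 Impossibility II: Visible Switches Cost $\bar\kappa\log(T/S)$

**Theorem 2.** *Suppose Assumptions 1–3 hold and no pair is silent. For each $\eta>0$, all $S\ge1$, and all sufficiently large $T/S$,*

$$R^*_{\mathcal F}(S,T)\ge(\bar\kappa-\eta)\,S\log(T/S).$$

A cycle mean appears because each switch must start in the regime where the previous one ended.

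*Proof sketch.* A switch placed among $T/S$ possible times takes about $\log(T/S)/I$ steps to detect, and each step costs $\Delta$. The sequence follows the most expensive cycle. Appendix B gives the complete proof. □

## 5 Algorithm Design: Trust-Gated Mixture of Experts

### 5.1 Technical Difficulties and Design Ideas

**D1 (Identification must be cheap).** We accept probes that fail with probability $1/10$. Confidence is accumulated across visits to a regime, in a counter attached to the rounded estimate.

**D2 (Estimates can be spurious).** An estimate with trust $u$ is rechecked at rate $2^{-u}$. The checks occur at random times, so the regime sequence cannot aim its switches at them.

**D3 (No likelihood is available).** We reduce each block of observations to a histogram and estimate the law of that histogram. A rare histogram is evidence of a switch.

**D4 (Short excursions can evade a threshold).** A fixed-share mixture pools evidence from separate excursions. This yields $\log(T/S)$ without knowledge of $S$.

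### 5.2 Main Algorithm

Fix nested finite partitions $\mathcal P_k$ of the observation space that generate its σ-field and satisfy $|\mathcal P_k|\le k$. They exist because the σ-field is countably generated.

**Blocks.** Given a resolution $k\ge2$, divide time into blocks of length $B=k^4$. The *type* of a block counts how many of its last $B-k^3$ observations fall in each cell of $\mathcal P_k$. The set $\mathcal X$ of types has at most $(B+1)^k$ elements.

**Parameters.** The *basic tuning* is $\alpha=e^{-k^2}$, and the *sharp tuning* is $\alpha=e^{-k^5}$. In both cases, put

$$d=M(|\mathcal X|+1),\quad \epsilon=\frac{\alpha}{5d+8},\quad n=\lceil\epsilon^{-3}\rceil,\quad H=MnB,\quad \ell=\lceil\log T\rceil.$$

**Probes.** The *signature* $\theta_z\in[0,1]^d$ lists, for each expert $m$, the cost $J_{z,m}$ and the stationary law $p_{z,m}$ of the type. A *probe* runs each expert for $n$ blocks, which takes $H$ steps, and returns the empirical version $\hat\theta=(\hat J_m,\hat p_m)_m$. Set $\hat g=\min_m\hat J_m$, and let $\hat m$ be the least $m$ with $\hat J_m\le\hat g+2\alpha$.

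**Keys.** For $j=0,\dots,d$, grid $j$ cuts every coordinate at the points $5\epsilon(j+(d+1)\mathbb Z)$. A coordinate is within $2\epsilon$ of a cut of at most one grid. Hence some grid has all its cuts farther than $2\epsilon$ from $\hat\theta$. The *key* of $\hat\theta$ is the first such grid together with its cell containing $\hat\theta$.

**Gate.** A block of type $X$ has score

$$W=-\log\big(k|\mathcal X|\,(\hat p_{\hat m}(X)+2\alpha)\big).$$

Let $\mathsf E_i$ average over a Markov chain $\xi$ on $\{0,1\}$. The chain starts uniformly, moves from $0$ to $1$ with probability $2^{-i}$, and moves from $1$ to $0$ with probability $1/2$. After $v$ scored blocks, the gate statistic is

$$\Lambda_v=\sum_{i=1}^{\lceil\log_2T\rceil+1}\frac1{i(i+1)}\,\mathsf E_i\exp\Big(\sum_{v'\le v}\xi_{v'}W_{v'}\Big).$$

**Algorithm 1 (Trust-gated mixture of experts).** Set $u(\chi)=0$ for every key $\chi$, and set $D=0$. For episodes $j=1,2,\dots$, until time $T$:

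1. Run a probe to obtain $\hat\theta_j$, its key $\chi_j$, and $(\hat g,\hat m)$. Reset the gate.
2. If episode $j-1$ ended by its timer, update $u(\chi_{j-1})$. Add one if $\|\hat\theta_j-\hat\theta_{j-1}\|\le2\epsilon$. Otherwise subtract one, unless it is already zero.
3. Run expert $\hat m$ for one *working block* and update $\Lambda$.
4. **Timer.** With probability $2^{-u(\chi_j)}$, end the episode.
5. **Alarm.** Otherwise, if $\Lambda\ge10$, end the episode.
6. **Audit (optional).** Otherwise, with probability $\ell^{-1}\sqrt{(D+1)/T}$, run each expert for $\ell n$ blocks. If the least empirical average cost differs from $\hat g$ by more than $2\alpha$, add one to $D$ and end the episode.
7. If the episode has not ended, return to step 3.

The algorithm uses no information about $\mathcal F$, $Z$, $S$, or the mixing constants.

## 6 Theoretical Analysis

Assumption 1 holds throughout this section. Assumption 2 is also in force whenever the sharp tuning is used. Lemmas 2–6 hold for all sufficiently large $k$, uniformly in $T$ and the sequence.

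### 6.1 Preliminaries: Mixing, Probes, and Scores

**Lemma 1 (Mixing).** *Fix one of the chains in Assumption 1. Let $f$ be a function of a block of any fixed length, with $|f|\le1$ and stationary mean $\bar f$. There is a function $h$ with $|h|\le C$ such that*

$$\mathbb E_s[f+h(s')]=\bar f+h(s),$$

*where $s$ and $s'$ are the first and final states of the block. From any state, the average of $f$ over $j$ consecutive blocks is farther than $x$ from $\bar f$ with probability at most $Ce^{-cjx^2}$. The constants do not depend on $f$ or the block length.*

**Lemma 2 (Probes and keys).**

*(a) Running each expert for $jn$ blocks in regime $z$ estimates $\theta_z$ within $\epsilon$, except with probability $10^{-j}$.*

*(b) The vectors within $\epsilon$ of $\theta_z$ have at most $d+1$ keys.*

*(c) If $\|\hat\theta-\theta_z\|\le\alpha$, then $\hat m=m_z$. In that case an $\epsilon$-accurate audit in regime $y$ ends the episode if and only if $g_y\ne g_z$.*

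Both lemmas are proved in Appendix C. We use the following terms.

- A completed probe is *good* if it lies in one segment and is within $\epsilon$ of that regime's signature. Otherwise it is *bad*.
- A key is *genuine* if its cell contains a point within $3\epsilon$ of some signature. Otherwise it is *spurious*.
- An estimate with a genuine key is within $5(d+1)\epsilon+3\epsilon=\alpha$ of some $\theta_z$. Fix such a $z$ as the episode's *base*, taking the true regime if the probe is good.
- A working block is *clean* if it lies in one segment. A clean block in regime $y$, in an episode with base $z$, is *visible* if $y$ is visible from $z$, and *silent* if $(z,y)$ is silent.

Write $W'=W-\log2$.

**Lemma 3 (Scores).** *Consider a clean working block in regime $y$, in an episode with base $z$. Conditionally on the past:*

*(a) if $y=z$, then $\mathbb Ee^W\le1$;*

*(b) if the block is visible, then $\mathbb EW'\ge k^2/2$;*

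*(c) if it is visible and the tuning is sharp, then $(r(z,y)+\eta)\,\mathbb EW'\ge B\,\Delta(z,y)$.*

Part (c) says that the histogram test asymptotically gathers evidence as fast as the true likelihood ratio. See Appendix D.

### 6.2 Main Results: Regime-Aware Tracking

Let $N$ and $A$ count the probes and audits started. Let $F$, $V$, and $Y$ count the working blocks that have a spurious key, are visible, and are silent, respectively. Let $R_{\rm vis}$ be the expected sum of $B\Delta(z,y)$ over visible blocks. Put

$$L=\log\frac{eT}{S+1},\qquad Q=Hd\,(S+\log T).$$

**Lemma 4 (Cost of learning).** $\mathbb EN\le C(S+d\log T)$ *and* $\mathbb EF\le5\,\mathbb EN+5Mn(S+1)$.

Thus the $\log T$ cost of gaining confidence is paid per regime, and each switch adds only a constant number of probes.

*Proof sketch.* The trust of a key grows only logarithmically, and each decrease is charged to a switch or a bad probe. While a spurious key is in use, $2^u$ has negative drift. See Appendix E. □

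**Lemma 5 (Cost of detection).** $R_{\rm vis}\le B\,\mathbb EV\le4k^2SL+CQ$. *With the sharp tuning,* $R_{\rm vis}\le(\bar\kappa+2\eta)SL+CQ$.

*Proof sketch.* Before an alarm, a set of blocks carries at most about $L$ units of evidence for each time it is entered. We apply this to the level sets of $r(z,z_t)$ and bound the entries by a potential. See Appendix F. □

**Lemma 6 (Cost of audits).** *With audits enabled,*

$$\ell\,\mathbb EA+\mathbb EY\le C\ell\big(Q+\sqrt{dT(S+\log T)}\big).$$

*If no pair is silent, then $Y=0$ and $\ell\,\mathbb EA\le\sqrt T+CQ$.*

The proof is in Appendix G.

**Theorem 3 (Tracking regret).** *Let Assumption 1 hold and fix $\eta\in(0,1)$. There is $k_0$, independent of $S$ and $T$, such that the following holds for all $k\ge k_0$ and every sequence with at most $S$ switches. Write $\overline{\mathrm{Reg}}=\mathrm{Reg}(T)-T\,\mathrm{Approx}_\pi$.*

*(i) If no pair is silent, Algorithm 1 with the basic tuning and no audits satisfies*

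$$\overline{\mathrm{Reg}}\le4k^2S\log(T/S)+H^3(S+\log T).$$

*(ii) If no pair is silent and Assumption 2 holds, the sharp tuning with no audits gives*

$$\overline{\mathrm{Reg}}\le(\bar\kappa+\eta)\,S\log(T/S)+H^3(S+\log T).$$

*(iii) With audits, (i) and (ii) hold with an additional $H^3\sqrt T$. Moreover, whether or not there are silent pairs,*

$$\overline{\mathrm{Reg}}\le H^3\sqrt{(S+\log T)\,T}\,\log T.$$

*This last bound holds for the basic tuning, and under Assumption 2 for the sharp tuning.*

*Proof sketch.* Regret arises from probes, audits, blocks containing a switch, and spurious, visible, or silent blocks. Lemmas 4–6 bound these contributions. See Appendix H. □

Since $H$ does not depend on the family, letting $k$ grow slowly removes the need to know $k_0$.

**Corollary 1 (Learning is free to first order).** *Let $\omega(T)\to\infty$ arbitrarily slowly, and take the largest $k$ with $H^3\le\omega(T)$. For every family, Theorem 3 then applies at all large $T$, with $\omega(T)$ in place of $H^3$.*

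*Suppose also that Assumptions 2 and 3 hold, no pair is silent, and $\bar\kappa>0$. If $\min\{S,\log(T/S)\}/\omega(T)\to\infty$, the sharp tuning without audits satisfies*

$$\max_{z_{1:T}\text{ with at most }S\text{ switches}}\mathrm{Reg}(T)=(1+o(1))\,R^*_{\mathcal F}(S,T)=(\bar\kappa+o(1))\,S\log(T/S).$$

Theorem 1 shows that both square-root terms in (iii) are necessary up to logarithms. In particular, an agent with $\tilde O(\sqrt T)$ regret against one silent switch must pay $\tilde\Omega(\sqrt T)$ when no switch occurs.

## 7 Conclusion

Under Assumptions 1–3, switches can be paid for additively exactly when no pair of regimes is silent. The optimal price per switch is then $\bar\kappa\log(T/S)$ to first order, and an agent that starts with no model of the regimes attains it. It remains open whether this constant can be reached with moderate overheads, with continuously trained experts, or in queues that do not mix uniformly.

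## A Proof of Theorem 1

### A.1 Step 1: Reduce to single periods

The *excess* of a set of times is the expected sum of $\Gamma_{z_t}(s_t,a_t)\ge0$ over that set. Telescope $h_z$ on each segment and apply Lemma 1 to the benchmark. This gives

$$\mathrm{Reg}(T)\ge\text{total excess}-C(S+1). \tag{2}$$

The excess of a period does not depend on later regimes. We may therefore construct the sequence one period at a time.

### A.2 Step 2: Find a quiet window

Fix a period of $T_0$ steps starting at time $2$ or later, and fix all earlier regimes. Let $\mathbb P$ be the law when the period is spent in $z$, and let $G_0$ be its excess under $\mathbb P$.

A *deviation* is an action other than that of expert $m_z$. The expected number of deviations is at most $G_0/\lambda$. For $1\le w\le T_0$, the period contains at least $T_0/(2w)$ disjoint windows of length $w$. One of them satisfies

$$\mathbb P(\tau<w)\le\frac{2wG_0}{\lambda T_0}, \tag{3}$$

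where $\tau\le w$ counts the steps of the window before its first deviation.

Let $\mathbb P'$ be the law when the regime becomes $y$ at the start of this window and remains $y$ until the period ends. Under expert $m_z$ in regime $y$, the stationary mean of $\Gamma_y$ is $\Delta(z,y)$. By Lemma 1 and optional stopping, the excess of the window under $\mathbb P'$ is at least

$$\Delta(z,y)\,\mathbb E'\tau-C\ \ge\ \Delta(z,y)\,w\,\mathbb P'(\tau=w)-C. \tag{4}$$

Steps 1 and 2 apply to any pair $(z,y)$.

### A.3 Step 3: Use silence

If $y$ is hidden from $z$, then $q_{y,m_z}(s,\cdot)=q_{z,m_z}(s,\cdot)$ outside a $\mu_{z,m_z}$-null set. By Assumption 2, the state almost surely avoids this set from time $2$ on. Hence $\mathbb P'(\tau=w)=\mathbb P(\tau=w)$.

Take $w=\lfloor\lambda T_0/(4G_0+\lambda)\rfloor$. By (3) and (4), the excess under $\mathbb P'$ is at least $cT_0/(1+G_0)-C$. This bound is trivial if $w=0$. With $T_0=T-1$ and (2), it proves the second assertion.

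One of the two choices for the period thus has excess at least $c\sqrt{T_0}-C$. Start in $z$, use $\lceil S/2\rceil$ periods of length $\lfloor(T-1)/\lceil S/2\rceil\rfloor$, and extend the last regime to time $T$. There are at most $2\lceil S/2\rceil-1\le S$ switches, so (2) proves the first assertion. □

## B Proof of Theorem 2

### B.1 Step 1: Under the hypotheses, $\kappa=r$

Assumption 2 implies that all the laws $\mu_{y,m_z}$ have the same null sets. Let $x$ be hidden from $z$. Since no pair is silent, $\Delta(z,x)=0$. Assumption 3 then forces experts $m_x$ and $m_z$ to agree almost everywhere.

The two experts therefore have the same stationary laws in every regime. Also $q_{x,m_x}=q_{z,m_z}$ almost everywhere, because $x$ is hidden from $z$. Thus $r(x,\cdot)=r(z,\cdot)$, and so $\kappa=r$.

### B.2 Step 2: One switch

Fix $(z,y)$ with $r=r(z,y)>0$, so that $0<I=I(z,y)<\infty$. Fix $\zeta\in(0,1/2)$ and use the notation of A.2.

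If $G_0\ge r\log T_0$, remain in $z$ for the whole period. Otherwise take $w=\lfloor(1-2\zeta)\log T_0/I\rfloor$. Then (3) gives $\mathbb P(\tau<w)\le C\log^2T_0/T_0$.

Let $\psi=\log\big(d\nu_{y,m_z}/d(\mu_{y,m_z}q_{z,m_z})\big)$, and let $\Psi_j$ be its sum over the first $j$ observations of the window. On $\{\tau=j\}$ with $j<w$, the likelihood ratio of the history through the deviating action is $e^{\Psi_j}$. Therefore

$$\mathbb P'(\tau<w)\le T_0^{1-\zeta}\,\mathbb P(\tau<w)+C_0\,\mathbb P_{\rm stat}\Big(\max_{j\le w}\Psi_j>(1-\zeta)\log T_0\Big).$$

Here $\mathbb P_{\rm stat}$ is the stationary chain of expert $m_z$ in regime $y$. For the last term we used two facts: the agent follows this chain until $\tau$, and the window's initial law is at most $C_0\mu_{y,m_z}$.

The first term tends to zero as $T_0\to\infty$. So does the second, because the ergodic theorem gives $\max_{j\le w}\Psi_j/w\to I$. Both limits are uniform over agents and earlier regimes. By (4), in either case the period has excess at least $(1-2\zeta-o(1))\,r\log T_0$.

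### B.3 Step 3: Follow a cycle

Repeat a cycle of mean $\bar\kappa$. By averaging over starting points, we may choose one for which the first $S$ edges have total weight at least $S\bar\kappa$.

Give each edge $(z,y)$ a period of length $T_0=\lfloor(T-1)/S\rfloor-1$, followed by one step in $y$. Each edge uses at most one switch. Sum Step 2 over the edges of positive weight, apply (2), and take $\zeta$ small. □

## C Proofs of Lemmas 1 and 2

**Lemma 1.** Let $f_j$ be the value of $f$ on block $j\ge0$, and put $h(s)=\sum_{j\ge0}(\mathbb E_sf_j-\bar f)$. Assumption 1 gives $|h|\le2C_{\rm mix}/(1-\rho)$, and the Markov property gives the identity.

A sum of $j$ terms $f_i-\bar f$ is therefore a martingale with bounded increments, plus a remainder bounded by a constant $C'$. Azuma's inequality proves the tail bound when $jx\ge2C'$. Otherwise $jx^2\le4C'^2$, and the bound holds after enlarging $C$. □

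**Lemma 2.** (a) By Lemma 1 and a union bound, the failure probability is at most $Cde^{-cj/\epsilon}$. Since $1/\epsilon\ge d/\alpha$, this is at most $10^{-j}$ for large $k$.

(b) Two such vectors are within $2\epsilon$ of each other. If they select the same grid, no cut of that grid separates them. Each grid thus contributes at most one key.

(c) For large $k$, every nonzero difference between two of the numbers $J_{z,m}$ exceeds $4\alpha$. Each $\hat J_m$ is within $\alpha$ of $J_{z,m}$, and $\hat g$ is within $\alpha$ of $g_z$. The audit's minimum is within $\alpha$ of $g_y$. Both claims follow. □

## D Proof of Lemma 3

The expert in use is $m_z$, so we drop the expert index. We have $|\hat p(x)-p_z(x)|\le\alpha$ for all $x$. Every block, clean or not, satisfies

$$-Ck\log k\le W'\le k^5. \tag{5}$$

### D.1 Part (a)

With the basic tuning, the $k^3$ discarded steps give

$$\mathbb P_s(X=x)\le p_z(x)+C_{\rm mix}\rho^{k^3}\le\hat p(x)+2\alpha.$$

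With the sharp tuning, Assumption 2 gives $\mathbb P_s(X=x)\le C_0p_z(x)\le k(\hat p(x)+2\alpha)$. In both cases each type contributes at most $1/|\mathcal X|$ to $\mathbb E_se^W$.

### D.2 Part (b)

Since $\nu_y\ne\nu_z$, these laws differ on a cell of some fixed partition. For large $k$, the frequency of that cell is a function of the type.

Let $G$ be the set of types whose frequency is closer to its $\nu_y$-value than to its $\nu_z$-value. Lemma 1 gives $p_z(G)\le Ce^{-cB}\le e^{-k^2}$. It also shows that, in regime $y$, $X\in G$ with probability at least $1-Ce^{-cB}$.

On $G$ we have $\hat p(X)+2\alpha\le4e^{-k^2}$, so $W'\ge k^2-Ck\log k$. Together with (5), this proves (b).

### D.3 Part (c)

Choose a finite $I'$ and $\zeta>0$ such that $(r(z,y)+\eta)I'>\Delta(z,y)$ and $I'+3\zeta<I(z,y)$. It suffices to show that $\mathbb EW'\ge BI'$ for large $k$.

*A bounded test function.* The Donsker–Varadhan formula states that $\mathrm{KL}(\nu\|\nu')=\sup_f\{\nu(f)-\log\nu'(e^f)\}$, over bounded measurable $f$. Apply it to $I(z,y)$ to obtain $f_0$ with value above $I'+3\zeta$. For an observation $o$ starting at $s$, set

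$$f^*(o)=f_0(o)-\log\int e^{f_0}\,dq_z(s,\cdot).$$

Then $\int e^{f^*}dq_z(s,\cdot)=1$ for every $s$. Jensen's inequality gives $\nu_y(f^*)>I'+3\zeta$. Let $b=\|f^*\|_\infty$.

*Discretization.* By martingale convergence, $f^*$ is the $L^1(\nu_y+\nu_z)$ limit of functions that are bounded by $b$ and constant on the cells of some partition. For such a function $f$, put

$$\delta(s)=\int|e^f-e^{f^*}|\,dq_z(s,\cdot)\le e^b.$$

Since $\mu_z(\delta)=\nu_z(|e^f-e^{f^*}|)$, we can fix $f$, independently of $k$, so that $\nu_y(f)>I'+2\zeta$ and $e^bC_0\,\mu_z(\delta)\le\zeta$.

*An exponential moment.* Define the positive operator $Kh(s)=\int e^{f(o)}h(s')\,q_z(s,do)$. We have $K1\le1+\delta$, and Assumption 2 gives $K\delta\le\zeta$. Hence $K(1+\delta)\le e^\zeta(1+\delta)$, and so $K^j1\le(1+e^b)e^{\zeta j}$.

For large $k$, the sum of $f$ over the counted observations of a block is a function $\Sigma(X)$ of its type. The last bound implies

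$$p_z(x)\le(1+e^b)\,e^{\zeta B-\Sigma(x)}.$$

For $k\ge b$ we also have $\alpha=e^{-kB}\le e^{-\Sigma(x)}$. Since $\hat p+2\alpha\le p_z+3\alpha$, it follows that

$$W'\ge\Sigma(X)-\zeta B-Ck\log k.$$

In regime $y$, Lemma 1 gives $\mathbb E\Sigma(X)\ge(B-k^3)(I'+2\zeta)-C$. As $B=k^4$, we conclude that $\mathbb EW'\ge BI'$ for large $k$. □

## E Proof of Lemma 4

### E.1 Step 1: Count the episodes

At most $S$ probes straddle a switch. By Lemma 2(a), the expected number of bad probes is at most $S+\mathbb EN/10$.

Call an episode *regular* if its probe and the next probe are completed, are good, and lie in the same segment. Each bad probe affects at most two episodes, and each switch between probes affects one. Allowing for the last two episodes, the number $N_{\rm irr}$ of irregular episodes satisfies

$$\mathbb EN_{\rm irr}\le2+3S+\mathbb EN/5.$$

A regular episode ends in one of three ways.

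*Alarm.* After a good probe and until the next switch, $\Lambda$ is a nonnegative supermartingale by Lemma 3(a), and $\Lambda_0\le1$. By Ville's inequality it reaches $10$ with probability at most $1/10$. The expected number of these episodes is at most $\mathbb EN/10$.

*Audit.* By Lemma 2(c), the audit must be inaccurate. This has probability at most $10^{-\ell}\le1/T$ per audit, so the expected number is at most one.

*Timer.* The two estimates are within $2\epsilon$ of each other, so the trust of the episode's key increases. By Lemma 2(b), this key lies in a fixed set of at most $Z(d+1)$ keys. Only irregular episodes cause decreases. The number of these episodes is therefore at most $N_{\rm irr}$ plus the total final trust of that set.

For any key, a working block causes $2^u$ to increase by $2^u$ with probability at most $2^{-u}$. Thus $\mathbb E2^u\le1+T$ at the end, and $\mathbb Eu\le\log_2(1+T)$ by Jensen's inequality. Adding the contributions gives

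$$\mathbb EN\le5+6S+\tfrac12\mathbb EN+Z(d+1)\log_2(1+T).$$

This proves the first bound.

### E.2 Step 2: Count the spurious blocks

Let $\Phi=\sum_{\chi\text{ spurious}}(2^{u(\chi)}-1)$. It starts at zero and is nonnegative. Attribute each update of $\Phi$ to the working block whose timer caused it.

Call a spurious block *exceptional* if its trust is zero, or if the next $Mn$ blocks do not lie in a single segment within the horizon. A block with zero trust ends its episode. So there are at most $N+Mn(S+1)$ exceptional blocks, and each increases $\Phi$ by at most one in expectation.

Consider any other spurious block. If its timer rings, the next probe is good with probability at least $9/10$. A good probe is within $\epsilon$ of a signature, while the current estimate is farther than $3\epsilon$ from every signature. A good probe therefore lowers the trust. The expected change of $\Phi$ is at most

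$$2^{-u}\Big(\tfrac1{10}2^u-\tfrac9{10}2^{u-1}\Big)\le-\tfrac14.$$

Since $\Phi\ge0$, the expected number of these blocks is at most four times the expected number of exceptional ones. This proves the second bound. □

## F Proof of Lemma 5

### F.1 Step 1: A pathwise inequality

Consider an episode with working blocks $1,\dots,\bar v$, and a subset $U$ of them. Let $\mathrm{en}(U)$ count the $v\ge2$ with $v\in U$ and $v-1\notin U$.

The episode continued after block $\bar v-1$, so $\Lambda_{\bar v-1}<10$. In $\Lambda_{\bar v-1}$, keep only scale $i$ and the path $\xi=\mathbb 1_U$. With $\sigma=2^{-i}$, this path has probability at least

$$\tfrac12\,2^{-|U\setminus\{\bar v\}|}\,\sigma^{\mathrm{en}(U)}\,e^{-2\sigma|U^c|}.$$

Take logarithms and use (5) for the last block. This gives

$$\sum_{v\in U}W'_v\le\mathrm{en}(U)\log(1/\sigma)+2\sigma|U^c|+\log(20i(i+1))+k^5. \tag{6}$$

### F.2 Step 2: Introduce weights

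The *label* of a working block is the regime at its first step. Consider weights $w_v\in[0,2\bar\kappa+1]$ that are determined before block $v$ and, within an episode, change only when the label changes. Let $\mathrm{Up}(w)$ be the sum of $(w_v-w_{v-1})^+$ over consecutive working blocks of the same episode.

Apply (6) to $U=\{v:w_v>x\}$ and integrate over $x\in[0,2\bar\kappa+1]$. The entry counts integrate to $\mathrm{Up}(w)$. We choose the scale as follows.

- In an episode with constant weights, $U$ is empty or contains every block. Use $i=1$ in the latter case.
- At most $S$ episodes have nonconstant weights. For these, choose $i$ with $2^{i-1}\le T/(S+1)<2^i$. Then $\log(1/\sigma)\le L$, and the terms $2\sigma|U^c|$ total at most $2(S+1)$.

Summing over episodes gives

$$\sum_vw_vW'_v\le L\,\mathrm{Up}(w)+CS\log(1+L)+Ck^5N.$$

At most $S$ blocks are not clean, and (5) bounds their scores from below. Also $CS\log(1+L)\le\eta SL+C'S$. With Lemma 4, we obtain

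$$\mathbb E\sum_{v\text{ clean}}w_v\,\mathbb E[W'_v\mid\text{past}]\le L\,\mathbb E\,\mathrm{Up}(w)+\eta SL+Ck^5d(S+\log T). \tag{7}$$

Take $w_v=1$ if the episode has a base and the label is visible from it, and $w_v=0$ otherwise. Then $\mathrm{Up}(w)\le S$. By Lemma 3(b), the left side of (7) is at least $(k^2/2)\,\mathbb EV$. Multiplying by $2k^2$ and using $k^7\le H$ proves the first assertion.

### F.3 Step 3: A potential for the cycle mean

Let $\phi(x)$ be the supremum of $\sum(\kappa-\bar\kappa)$ over the edges of finite walks from $x$, including the empty walk. It is finite because no cycle has positive sum. Prepending an edge shows that

$$\kappa(x,y)\le\bar\kappa+\phi(x)-\phi(y). \tag{8}$$

Since $\kappa\ge0$, it follows that $|\phi(x)-\phi(y)|\le\bar\kappa$ and $\kappa\le2\bar\kappa$.

Suppose that $p\ge1$, $b_0\ge0$, and $0\le b_i\le\kappa(x,y_i)$ for $i=1,\dots,p$. We claim that

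$$\sum_{i=1}^p(b_i-b_{i-1})^+\le p\bar\kappa+\phi(x)-\phi(y_p). \tag{9}$$

Terms $i$ and $i+1$ sum to at most $\max\{b_i,b_{i+1}\}\le2\bar\kappa$. Pair the terms from the start. If $p$ is odd, the unpaired term is at most $b_p$, which (8) bounds. If $p$ is even, the last pair is at most

$$\max\{b_{p-1},b_p\}\le2\bar\kappa+\phi(x)-\phi(y_p),$$

by (8) and $\phi(y_p)-\phi(y_{p-1})\le\bar\kappa$. This proves (9).

### F.4 Step 4: The sharp constant

In an episode with base $z$, split the working blocks into maximal runs of equal label, with labels $y_0,\dots,y_p$. Set $b_i=r(z,y_i)$ for $i\ge1$. Set $b_0=2\bar\kappa$ if $y_0$ is visible from $z$, and $b_0=0$ otherwise. We show that

$$\sum_{i=1}^p(b_i-b_{i-1})^+\le p\bar\kappa+\phi(y_0)-\phi(y_p). \tag{10}$$

This is trivial for $p=0$. For $p\ge1$ there are two cases.

- If $y_0$ is hidden from $z$, then $b_i\le\kappa(y_0,y_i)$, and (9) applies with $x=y_0$.
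- If $y_0$ is visible, the first term vanishes. For $p=1$ the right side is nonnegative. For $p\ge2$, apply (9) with $x=z$ to the remaining terms, and use $\phi(z)\le\phi(y_0)+\bar\kappa$.

Sum (10) over the episodes that have a base and a working block. Between consecutive such episodes, the potential terms cancel unless the labels differ. In that case they contribute at most $\bar\kappa$. The concatenated labels form a subsequence of $(z_t)$, so they change at most $S$ times. The two end terms contribute at most $\bar\kappa$, and the total is at most $\bar\kappa(S+1)$.

Give run $i$ the weight $b_i+\eta\,\mathbb 1\{y_i\text{ visible from }z\}$, and give spurious blocks weight zero. Then $\mathrm{Up}(w)\le\bar\kappa(S+1)+\eta S$.

Blocks with hidden labels have weight zero, and visible blocks have weight at least $r(z,y)+\eta$. By Lemma 3(b) and (c), the left side of (7) is at least $R_{\rm vis}$. Since $\bar\kappa L\le CQ$, the second assertion follows. □

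## G Proof of Lemma 6

Let $D_T\le N$ be the final value of $D$, and put $\Theta=\sqrt T\,\mathbb E\sqrt{D_T+1}$. The audit probability, Jensen's inequality, and Lemma 4 give

$$\ell\,\mathbb EA\le\Theta\le C\sqrt{dT(S+\log T)}.$$

Call a working block *late* if it and the next $\ell Mn$ blocks do not lie in a single segment within the horizon. There are at most $(\ell Mn+1)(S+1)$ late blocks. We will use

$$\frac1{3\sqrt{D+1}}\le\sqrt{D+2}-\sqrt{D+1}\le\frac1{2\sqrt{D+1}}.$$

*General families.* Consider a silent block that is not late and after which step 6 is reached. Here $g_y\ne g_z$, so by Lemma 2 an audit increments $D$ with probability at least $1/2$. The expected increase of $\sqrt{D+1}$ is thus at least $1/(6\ell\sqrt T)$. At most $N$ working blocks fail to reach step 6. Hence

$$\mathbb EY\le\mathbb EN+(\ell Mn+1)(S+1)+6\ell\,\Theta,$$

which proves the first assertion.

*No silent pairs.* Every working block increases $\sqrt{D+1}$ by at most $1/(2\ell\sqrt T)$ in expectation. If the block is neither spurious, visible, nor late, then $g_y=g_z$. An audit after it increments $D$ with probability at most $1/T$. Therefore

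$$\Theta\le\sqrt T+\frac{1+\mathbb EF+\mathbb EV+(\ell Mn+1)(S+1)}{2\ell}\le\sqrt T+CQ,$$

by Lemmas 4 and 5 and the inequality $L\le2\ell$. □

## H Proofs of Theorem 3 and Corollary 1

Let $m(t)$ be the expert used at time $t$. Apply Lemma 1 to the one-step cost. The $h$-terms telescope except when the regime or the expert changes, and the expert changes at most $(M+1)(N+A)$ times. The same argument applies to the benchmark. Thus

$$\overline{\mathrm{Reg}}\le\mathbb E\sum_{t=1}^T\big(J_{z_t,m(t)}-g_{z_t}\big)+C\big(1+S+\mathbb EN+\mathbb EA\big).$$

Each summand lies in $[0,1]$. Probes and audits occupy at most $H(N+\ell A)$ steps. Spurious blocks, blocks that are not clean, and the final incomplete block occupy at most $B(F+S+1)$ steps.

Every other block has a base $z$ and a regime $y$, and contributes $B\Delta(z,y)$ by Lemma 2(c). This is zero unless the block is visible or silent. Lemma 4 now gives

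$$\overline{\mathrm{Reg}}\le R_{\rm vis}+CQ+CH\big(\ell\,\mathbb EA+\mathbb EY\big). \tag{11}$$

We have $SL\le S\log(T/S)+S$. Also $H/d\to\infty$ as $k\to\infty$, so $CH^2d\le H^3$ for large $k$.

- Without audits or silent pairs, $A=Y=0$. Lemma 5 and (11), with $\eta$ halved, give (i) and (ii).
- With audits and no silent pairs, Lemma 6 adds at most $CH(\sqrt T+Q)$. This gives the first part of (iii).
- For an arbitrary family, use Lemmas 5 and 6 together with $S+\log T\le2T$. The right side of (11) is then at most $CH^2d\,\ell\sqrt{(S+\log T)T}$. This completes (iii).

For Corollary 1, the chosen $k$ tends to infinity, so it eventually exceeds $k_0$ for each family and each $\eta$. Since $\log T\le S+\log(T/S)$ for $S\ge1$, the growth condition gives $\omega(T)(S+\log T)=o(S\log(T/S))$. Assumption 3 gives $\mathrm{Approx}_\pi=0$. Theorem 3(ii) supplies the upper bound, and Theorem 2 supplies the matching lower bound. □
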